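# Width-Independent Analysis of Epistemic Uncertainty in Bayesian Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The epistemic uncertainty of a Bayesian meta-learner has a hyperparameter-level part, controlled by the information that $N$ tasks carry about the hyperparameter. For a fixed regular model with $d$ hyperparameters, this information is about $(d/2)\log N$. For neural networks, $d$ is typically much larger than $N$. This paper analyzes that regime for the hierarchical Gaussian prior on the weights. With one hidden layer and $p$ parameters per unit, the information is $O(\log^{p+1}N)$, uniformly over the width, the task length, the activation and the input distribution. This order is optimal, and the infinite-width limit is obtained in closed form for every $N$. The total benefit of meta-learning over conventional learning is also bounded independently of the width. For fully connected classifiers of any depth, the number of tasks needed is bounded independently of all widths. Finally, a polylogarithmic bound is shown for every fixed bounded hyperparameter.

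## 1 Introduction

**Epistemic uncertainty in meta-learning.** A Bayesian meta-learner observes data sets $\mathbf Z_{1:N}$ from $N$ tasks and a data set $\mathbf Z$ from a new task, each with $m$ samples. The parameter $W$ of each task is drawn from a prior indexed by a shared hyperparameter $U$. Jose, Park and Simeone [1] measure epistemic uncertainty by the **minimum excess meta-risk (MEMR)**. For the log-loss they prove

$$
\mathrm{MEMR}\le \underbrace{\frac{I(U;\mathbf Z_{1:N})}{Nm}}_{\text{hyperparameter level}}+\underbrace{\frac{I(W;\mathbf Z|U)}{m}}_{\text{task level}}. \tag{1}
$$

They also show that $I(U;\mathbf Z_{1:N})=(d/2)\log N+O(1)$ for a fixed regular model with $d$ hyperparameters.

**Overparameterization.** The main example in [1] is a neural network with

$$
U\sim\mathcal N(0,I_d),\qquad W\,|\,U\sim\mathcal N(U,\sigma^2I_d). \tag{2}
$$

This is the Bayesian form of meta-learning an initialization [2]. Here $d$ counts all the weights, so the asymptotic formula suggests that wider networks need proportionally more tasks. In [1] the information terms of this model are estimated numerically, for three hidden units.

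We show that the hyperparameter-level term saturates as the network widens. Data cannot reveal which hidden unit of one task corresponds to which unit of another. As a result, only a few low-degree symmetric functions of $U$ have a noticeable effect on the data.

**Contributions.**

1. For one hidden layer with $p$ parameters per unit, we prove $I(U;\mathbf Z_{1:N})\le C_{p,\sigma}\log^{p+1}(2N)$ for every width and every $m$. The only property of the likelihood used is permutation symmetry (Theorem 4.1).

2. We prove a matching lower bound whenever the width is at least a fixed power of $N$. For long tasks and an activation that identifies the units, the information converges with the width to
$$
\frac12\sum_{\ell\ge1}\binom{\ell+p-1}{p-1}\log\Bigl(1+\frac{N}{(1+\sigma^2)^\ell-1}\Bigr)
$$
(Theorem 4.2 and Proposition 5.1).

3. For fully connected classifiers, we bound the number of tasks needed to come within $\varepsilon$ of a learner that knows $U$. For fixed $m,\sigma,\varepsilon$ and label set, the bound is polynomial in the depth and the input dimension. It does not involve the widths (Theorem 4.3).

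4. Without the Gaussian hyperprior, we obtain regret $O(\log^{p+1}(kN))$ at width $k$ for every bounded hyperparameter. For $k\ge N$ this is optimal up to a power of $\log\log k$ (Theorem 4.4).

## 2 Related Work

**Information-theoretic analysis of meta-learning.** The bound (1) extends the analysis of Xu and Raginsky [3]. The $(d/2)\log N$ law goes back to Clarke and Barron [4] and, for multiple tasks, to Baxter [5]. Jeon et al. [6] bound the hyperparameter information by a rate-distortion function, which in their examples is controlled by counting parameters. We also compress $U$, as in [6, 7]. The new point is that the description length need not grow with $d$.

**Wide networks.** Gaussian process limits [8] describe infinite width under a particular scaling. Width-robust results for single-task Bayesian learning appear in [9, 10], and [11] studies how non-identifiability affects single-task uncertainty. Norm-based bounds for shared representations [12, 13] can be free of the width, but they need Lipschitz and norm constraints. Our upper bounds hold at every finite width, under any scaling, with all weights varying across tasks.

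**Unlabelled samples and invariants.** The closest mathematical work concerns the broken sample problem of Bai and Hsing [14], recently revisited by Jiao, Wu and Xu [15]. These papers obtain the second moment and the limit law of the likelihood ratio of two correlated unordered samples. The case $N=1$ of Theorems 4.1 and 4.2(a) is essentially theirs. Applied task by task, it gives a bound linear in $N$, which does not show that uncertainty decreases with more tasks. Low-degree invariants also govern orbit recovery at high noise [16].

**Moment matching.** Moment matching gives small covers of Gaussian mixtures [17] and of sums of indicators [18], and it compresses smooth symmetric functions [19]. The mixture results do not apply here, because the units of one task sample the units of $U$ without replacement. Theorem 4.4 builds on the expansion of such laws around their mean, due to Roos [20] and to Han and Niles-Weed [21].

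## 3 Problem Setting

### 3.1 Bayesian Meta-Learning

Given $U$, the parameters $W_1,\dots,W_N,W$ are independent and distributed as in (2). Each task produces i.i.d. samples $Z=(X,Y)$ from $P_{Z|W}$, and the law of $X$ does not depend on $W$. Logarithms are natural. We write

$$
\rho=(1+\sigma^2)^{-1/2},\qquad \kappa=\log(1/\rho).
$$

Let $Z^t$ be the first $t$ samples of the new task. The excess log-losses of the conventional learner, the meta-learner and a learner that knows $U$ are, respectively,

$$
\mathrm{MER}(t)=I(Y;W|X,Z^t),\quad \mathrm{MEMR}(t)=I(Y;W|X,Z^t,\mathbf Z_{1:N}),\quad \mathrm{MER}_U(t)=I(Y;W|X,Z^t,U).
$$

We assume they are finite whenever we subtract them. The MEMR in (1) is $\mathrm{MEMR}(m)$.

**Definition 3.1.** The **hyperparameter sensitivity** is $I_N=I(U;\mathbf Z_{1:N})$. The **meta-regret** is

$$
R_N=I(U;\mathbf Z|\mathbf Z_{1:N})=\sum_{t=0}^{m-1}\bigl[\mathrm{MEMR}(t)-\mathrm{MER}_U(t)\bigr].
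$$

The meta-regret is the total price of not knowing $U$ during the new task. It satisfies $R_N=I_{N+1}-I_N\le I_N/N$ [1, Appendix C]. By the chain rule and data processing, the **total benefit of meta-learning** satisfies

$$
\sum_{t\ge0}\bigl[\mathrm{MER}(t)-\mathrm{MEMR}(t)\bigr]=\sup_t I(Z^t;\mathbf Z_{1:N})\le\sup_t I(U;Z^t). \tag{3}
$$

### 3.2 Exchangeable Units

**Definition 3.2.** A **block** of width $k$ is a set of $kp$ coordinates of $w$, arranged as $k$ **units** in $\mathbb R^p$, such that permuting the units leaves $P_{Z|w}$ unchanged.

The network $f_w(x)=\sum_{j\le k}a_j\,\phi(\langle v_j,x\rangle+b_j)$ on $\mathbb R^q$ is one block with $p=q+2$. In a residual network with state dimension $q$, each one-hidden-layer branch is a block with $p=2q+1$. The heads of an attention layer also form a block.

**Definition 3.3.** For a single block, let $\widetilde W_i$ be $W_i$ with its units in an independent, uniformly random order. The **unlabelled information** is

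$$
J_k(N)=I(U;\widetilde W_1,\dots,\widetilde W_N).
$$

Suppose a model has disjoint blocks of widths $k_1,\dots,k_b$, and $d_0$ other parameters. Its data can be generated from the shuffled blocks and those other parameters. These parts are independent under (2), so for every $m$,

$$
I_N\le\frac{d_0}{2}\log\Bigl(1+\frac N{\sigma^2}\Bigr)+\sum_{i=1}^bJ_{k_i}(N). \tag{4}
$$

## 4 Information-Theoretic Analysis of Wide Networks

We first bound $J_k(N)$ uniformly in $k$ and compute its limit. We then consider fully connected deep networks and arbitrary hyperparameters. The proofs are in the appendices.

### 4.1 A Width-Independent Bound

Let $c_\ell=\binom{\ell+p-1}{p-1}$. For $0<t<1$, define

$$
\Psi(t)=-\sum_{\ell\ge1}c_\ell\log(1-t^\ell)=\sum_{j\ge1}\frac{(1-t^j)^{-p}-1}{j}<\infty .
$$

**Theorem 4.1.** *For all $k,N\ge1$, we have $J_k(1)\le\Psi(\rho^2)$ and*

$$
J_k(N)\le(7+5\kappa)\,n\binom{n+p}{p}+5,\qquad n=\Bigl\lceil\frac{\Psi(\rho)+2\log N}{\kappa}\Bigr\rceil .
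$$

*In particular, $\sup_kJ_k(N)\le C_{p,\sigma}\log^{p+1}(2N)$.*

Combining this with (1), (3) and (4) gives the following.

**Corollary 4.1.** *Consider any model with $b$ disjoint blocks of units in $\mathbb R^p$, of arbitrary widths, and $d_0$ other parameters. Let $\Gamma_N=C_{p,\sigma}\,[\,b\log^{p+1}(2N)+d_0\log(2N)\,]$. For all $N,m\ge1$,*

$$
R_N\le\frac{\Gamma_N}{N},\qquad \mathrm{MEMR}\le\frac{\Gamma_N}{Nm}+\frac{I(W;\mathbf Z|U)}{m}.
$$

*The total benefit of meta-learning is at most $b\,\Psi(\rho^2)+\frac{d_0}2\log(1+\sigma^{-2})$.*

Thus both the number of tasks that meta-learning needs and the amount it can gain stay bounded as the blocks widen. For one block, $I_N$ can be of order $d\log N$ only when $N\ge\exp(\Omega(k^{1/p}))$.

### 4.2 Exact Analysis

**Theorem 4.2.** *(a) For every $N\ge1$,*

$$
\lim_{k\to\infty}J_k(N)=J_\infty(N):=\frac12\sum_{\ell\ge1}c_\ell\log\Bigl(1+\frac N{(1+\sigma^2)^\ell-1}\Bigr). \tag{5}
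$$

*As $N\to\infty$,*

$$
J_\infty(N)\sim\frac{\log^{p+1}N}{2\,(p+1)!\,\log^p(1+\sigma^2)}.
$$

*(b) There are constants $c,K_0>0$, depending only on $p$ and $\sigma$, such that $J_k(N)\ge c\log^{p+1}\min(k,N)$ whenever $\min(k,N)\ge K_0$.*

Hence $J_k(N)=\Theta(\log^{p+1}N)$ for all $k\ge N^a$, for any fixed $a>0$.

Formula (5) describes a family of independent scalar Gaussian hierarchies. There are $c_\ell$ of them at degree $\ell$, each with task variance $(1+\sigma^2)^\ell-1$. The $N$ tasks resolve those whose variance is below $N$. The **effective number of hyperparameters** is therefore about $(\log N/\log(1+\sigma^2))^p/p!$, in place of $kp$.

### 4.3 Fully Connected Networks of Any Depth

When two wide layers are adjacent, the number of parameters per unit grows with the width, and Theorem 4.1 is no longer width-independent. A width-independent bound still holds for tasks of bounded length.

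Consider a fully connected network with $q$ inputs, $H$ hidden layers of arbitrary widths, a finite label set $\mathcal Y$, and at most $|\mathcal Y|$ outputs. The law of the label is any measurable function of the outputs. Each layer has an arbitrary measurable activation. The activations may depend on the widths, so every scaling is allowed.

**Theorem 4.3.** *Let $0<\varepsilon<1$, and set*

$$
n=\Bigl\lceil\frac{\frac m2\log|\mathcal Y|+\log(4/\varepsilon)}{\kappa}\Bigr\rceil,\qquad A=(H+1)(n+q+|\mathcal Y|+1)^2 .
$$

*Then $R_N\le I_N/N\le\varepsilon$ for all $N\ge A^{C_\sigma n}$, where $C_\sigma$ depends only on $\sigma$.*

Section 5 shows that $q^{\Omega(\log(1/\varepsilon))}$ tasks can be necessary. It also shows that some dependence on $m$ is unavoidable.

### 4.4 Impact of Hyperprior Misspecification

A useful initialization may be highly structured, and hence atypical under $\mathcal N(0,I_d)$. We now treat $u$ as fixed and unknown. For simplicity the model is a single block. For $\beta>0$, let $\mathcal U_\beta=[-\beta\sigma,\beta\sigma]^{kp}$.

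**Theorem 4.4.** *(a) For all $k,N\ge1$ there is a finitely supported hyperprior $\Pi$, not depending on the likelihood or on $m$, such that*

$$
\sup_{u\in\mathcal U_\beta}D_{\rm KL}\Bigl(P_{\mathbf Z|u}^{\otimes N}\,\Big\|\,\int P_{\mathbf Z|v}^{\otimes N}\,\Pi(dv)\Bigr)\le C_{p,\beta}\log^{p+1}(2kN). \tag{6}
$$

*Consequently, $I_N$ obeys the same bound under every hyperprior on $\mathcal U_\beta$.*

*(b) For large $k$, some hyperprior on $\mathcal U_\beta$ has $I(U;\widetilde W_1)\ge c_{p,\beta}\log^{p+1}k/(\log\log k)^p$.*

The divergence in (6) is the total excess log-loss, over $N$ successive tasks, of the meta-learner that uses $\Pi$. The comparison is with a learner that knows $u$.

## 5 Examples

**The regression network of [1].** This network has a scalar input and one hidden ReLU layer. Counting biases, $p=3$ and $d_0=1$. Take $\sigma^2=1$, as in the second experiment of [1].

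The hyperparameter carries $I(U;W)=\frac{3k+1}2\log2\approx1.04\,k$ nats about the weights of a task. However, $\Psi(1/2)<7.94$. By Corollary 4.1, meta-learning saves **less than 8.3 nats in total** on a new task. This holds for every width, every number of tasks and every task length.

**A network that attains the bound.**

**Proposition 5.1.** *Let $Y=f_W(X)+\xi$, where $X\sim\mathcal N(0,I_q)$, the noise $\xi$ is independent and Gaussian, and $f_w$ is the network of Section 3.2 with $\phi(z)=\log(1+e^z)$. Under any hyperprior, $I_N\uparrow I(U;\widetilde W_{1:N})$ as $m\to\infty$.*

For this network under (2), it follows that $\sup_{k,m}I_N=\Theta(\log^{p+1}N)$, and that

$$
\lim_{k\to\infty}\lim_{m\to\infty}R_N=\frac12\sum_{\ell\ge1}c_\ell\log\Bigl(1+\frac1{N+(1+\sigma^2)^\ell-1}\Bigr).
$$

**The roles of input dimension and task length.**

**Proposition 5.2.** *(a) Let $r\ge1$ be an integer with $\rho^{2(r+1)}\le1/20$. There is a one-hidden-layer binary classifier with $q$ inputs such that, for $m=1$ and all sufficiently large widths,*

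$$
R_N>\rho^{2(r+1)}/6\qquad\text{for all }N\le(q/r)^r.
$$

*(b) Consider regression with a scalar Gaussian input, Gaussian noise, and a tanh network with two hidden layers of width $k$. For every fixed $N$, $\lim_{m\to\infty}R_N=\Omega(k^2)$.*

Take $m=1$, binary labels, fixed depth, small $\varepsilon$ and large $q$. Part (a) and Theorem 4.3 then show that the worst-case number of tasks is $q^{\Theta_\sigma(\log(1/\varepsilon))}$. Part (b) shows that, with two adjacent wide layers, no bound can be independent of both the width and $m$.

## 6 Conclusion

Under the hierarchical Gaussian prior, hyperparameter-level uncertainty in a wide network is governed by the number of low-degree symmetric functions of the weights. For one hidden layer, this gives the optimal order $\log^{p+1}N$ and an exact wide limit. For fully connected classifiers, it gives a number of tasks that does not depend on the widths.

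The results concern exact Bayesian inference and make no claim about computation. The constants grow quickly with $p$ and $1/\sigma$. Some such growth is necessary, since $J_\infty(1)\ge\frac12[(1+\sigma^{-2})^p-1]$, but we have not found the best constants. In particular, we do not know whether $J_k(N)\le J_\infty(N)$ for every $k$.

## Appendix A. Compression Through Invariants

**Notation.** In Appendices A–D, task parameters are multiplied by $\rho$. Thus $W=\rho U+\sqrt{1-\rho^2}\,\xi$ with $\xi$ standard Gaussian, and $W$ has the standard Gaussian law $\gamma$.

Let $h_\nu$, $\nu\in\mathbb N^d$, be the orthonormal Hermite polynomials. We use three standard facts [22]:

- $\mathbb E[h_\nu(W)|U]=\rho^{|\nu|}h_\nu(U)$.
- The density of $(U,W)$ with respect to $\gamma\otimes\gamma$ is $\sum_\nu\rho^{|\nu|}h_\nu(u)h_\nu(w)$.
- A polynomial $f$ of degree at most $n$ satisfies $\mathbb Ef^4\le9^n(\mathbb Ef^2)^2$ under $\gamma$.

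Let $G$ be a group of permutations of the $d$ coordinates. For an orbit $O$ of multi-indices, put $h_O=|O|^{-1/2}\sum_{\nu\in O}h_\nu$, and let $\deg O$ be the common value of $|\nu|$. The functions $h_O$ form an orthonormal basis of the $G$-invariant functions in $L^2(\gamma)$.

**Lemma A.1.** *Let $L\ge0$ be square integrable on a probability space, and let $\bar L=\mathbb E[L|\mathcal F]$. Then*

$$
\mathbb E[L\log L]-\mathbb E[\bar L\log\bar L]\le2\|L-\bar L\|_2 .
$$

*Proof.* For $t>0$, the left side equals

$$
\mathbb E\Bigl[L\log\frac L{\bar L+t}\Bigr]+\mathbb E\Bigl[\bar L\log\Bigl(1+\frac t{\bar L}\Bigr)\Bigr].
$$

The second term is at most $t$. Since $\log x\le x-1$, the first is at most

$$
\mathbb E\frac{L(L-\bar L)}{\bar L+t}=\mathbb E\frac{(L-\bar L)^2}{\bar L+t}\le\frac{\|L-\bar L\|_2^2}t .
$$

Optimizing over $t$ gives the claim. ∎

Now let $T$ be an observation whose conditional density $L(u,\cdot)$ with respect to $P_T$ is $G$-invariant in $u$. Suppose that $\|L\|_2\le B$ in $L^2(\gamma\otimes P_T)$. Write

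$$
L(u,t)=\sum_Oh_O(u)a_O(t),\qquad \delta_n^2=\sum_{\deg O>n}\|a_O\|_2^2 .
$$

Let $M$ be the number of orbits of degree at most $n$, where $n\ge1$.

**Lemma A.2.** *Suppose there is a map $s:\mathbb R^d\to\mathbb R^D$, with $D\le M$, such that each $h_O$ with $\deg O\le n$ equals $F_O\circ s$ for a polynomial $F_O$ of degree at most $n$. If $T_1,\dots,T_N$ are conditionally i.i.d. copies of $T$ given $U$, then*

$$
I(U;T_{1:N})\le D\bigl(7n+2\log(MNB)\bigr)+2N\delta_n+3 .
$$

*Proof.* Let $K=\lceil NB\sqrt M\rceil$. For $\deg O\le n$, set $\hat h_O=\lfloor Kh_O\rfloor/K$ if $|h_O|<3^nK$, and $\hat h_O=0$ otherwise. Let $V=(\hat h_O(U))_{\deg O\le n}$.

*The entropy of $V$.* The value of $V$ is determined by the signs, at the point $s(U)$, of the polynomials $F_O-i/K$ with $|i|\le3^nK^2$. Their number $P$ satisfies $D\le P\le3^{n+1}MK^2$.

By Warren's theorem, $P\ge D$ polynomials of degree at most $n$ in $D$ variables realize at most $(8enP/D)^D$ sign vectors in $\{-1,0,1\}^P$ [23]. This bound does not depend on the coefficients of the polynomials. Since $K\le2NB\sqrt M$,

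$$
H(V)\le D\log\bigl(96e\,n3^n(MNB)^2\bigr)\le D\bigl(7n+2\log(MNB)\bigr).
$$

*The information not captured by $V$.* The fourth-moment bound gives

$$
\mathbb E(h_O-\hat h_O)^2\le K^{-2}+\frac{9^n}{(3^nK)^2}=2K^{-2}.
$$

Let $\hat L=\sum_{\deg O\le n}\hat h_Oa_O$. By Cauchy–Schwarz,

$$
\|L-\hat L\|_2\le\delta_n+B\sqrt{2M}/K\le\delta_n+\sqrt2/N .
$$

Let $\bar L$ be the conditional expectation of $L$ given $(V,T)$ under $\gamma\otimes P_T$. It is the density of $(V,T)$ with respect to the product of its marginals. Since $\hat L$ is a function of $(V,T)$, we have $\|L-\bar L\|_2\le\|L-\hat L\|_2$. Lemma A.1 now gives

$$
I(U;T|V)=I(U;T)-I(V;T)\le2\delta_n+3/N .
$$

Finally, conditional independence given $U$ implies $I(U;T_{1:N})\le H(V)+N\,I(U;T|V)$. ∎

## Appendix B. Proof of Theorem 4.1

Let $G$ permute the $k$ units, and take $T=\widetilde W$. Averaging the Hermite expansion of the joint density over $G$ gives

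$$
L(u,w)=\sum_O\rho^{\deg O}h_O(u)h_O(w).
$$

An orbit corresponds to a multiset of at most $k$ nonzero multi-indices $\alpha\in\mathbb N^p$. Dropping the limit on the size of the multiset, we get

$$
\sum_Ot^{\deg O}\le\prod_{\alpha\ne0}(1-t^{|\alpha|})^{-1}=e^{\Psi(t)},\qquad0<t<1 .
$$

It follows that, for every $k$,

$$
\|L\|_2^2\le e^{\Psi(\rho^2)},\qquad\delta_n^2\le\rho^ne^{\Psi(\rho)},\qquad M\le\rho^{-n}e^{\Psi(\rho)}. \tag{7}
$$

Jensen's inequality gives $J_k(1)\le\log\|L\|_2^2\le\Psi(\rho^2)$.

Next, let $s(u)$ list the power sums $s_\alpha(u)=\sum_ju_j^\alpha$ for $1\le|\alpha|\le n$. Then $D=\binom{n+p}p-1\le M$.

Every invariant polynomial of degree at most $n$ is a polynomial of degree at most $n$ in $s$. Indeed, consider the sum of $u_{j_1}^{\alpha_1}\cdots u_{j_r}^{\alpha_r}$ over distinct indices, with all $\alpha_i\ne0$. It equals $s_{\alpha_1}\cdots s_{\alpha_r}$ minus sums of the same type with fewer factors and the same total degree. The claim follows by induction on $r$.

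We can therefore apply Lemma A.2 with $B^2=e^{\Psi(\rho^2)}\le e^{\Psi(\rho)}$. The choice of $n$ gives $\Psi(\rho)+2\log N\le n\kappa$. By (7), $N\delta_n\le1$ and

$$
2\log(MNB)\le2n\kappa+3\Psi(\rho)+2\log N\le5n\kappa .
$$

Hence $J_k(N)\le D\,n(7+5\kappa)+5$. ∎

## Appendix C. Proof of Theorem 4.2

Let $D=\binom{n+p}p-1$, and define the symmetric statistic

$$
S(u)=\Bigl(k^{-1/2}\sum_{j=1}^kh_\alpha(u_j)\Bigr)_{1\le|\alpha|\le n}\in\mathbb R^D .
$$

**Part (a): reduction to one task.** The tuples $(U_j,W_{1,j},\dots,W_{N,j})$ are i.i.d. over $j$. For fixed $n$ and $N$, the central limit theorem shows that $(S(U),S(W_1),\dots,S(W_N))$ converges in law to $(g,g_1,\dots,g_N)$, where

$$
g_{i,\alpha}=\rho^{|\alpha|}g_\alpha+\sqrt{1-\rho^{2|\alpha|}}\;\xi_{i,\alpha}
$$

and all $g_\alpha,\xi_{i,\alpha}$ are independent standard Gaussians. The information $I(g;g_{1:N})$ equals the sum in (5) restricted to $\ell\le n$.

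Relative entropy obeys data processing and is jointly lower semicontinuous under weak convergence. Letting $k\to\infty$ and then $n\to\infty$, we get

$$
\liminf_kJ_k(N)\ge J_\infty(N).
$$

The same argument applies to $NJ_k(1)-J_k(N)=D_{\rm KL}(P_{\widetilde W_{1:N}}\|\gamma^{\otimes N})$, and gives

$$
\liminf_k\,[NJ_k(1)-J_k(N)]\ge NJ_\infty(1)-J_\infty(N).
$$

So (5) follows once we show that $\limsup_kJ_k(1)\le J_\infty(1)$.

**Part (a): one task.** The density of $(g,g_1)$ with respect to the product of its marginals has squared norm $\prod_{1\le|\alpha|\le n}(1-\rho^{2|\alpha|})^{-1}$. This increases to $e^{\Psi(\rho^2)}$ as $n\to\infty$.

Fix $\varepsilon>0$. By martingale convergence, we can choose $n$ and a finite partition of $\mathbb R^{2D}$ into boxes with nonempty interior such that the box average $\bar L$ of this density satisfies

$$
\|\bar L\|_2^2\ge e^{\Psi(\rho^2)}-\varepsilon^2 .
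$$

Let $L_k$ be the density from Appendix B. Let $\bar L_k$ be its conditional expectation, under $\gamma\otimes\gamma$, given the box containing $(S(u),S(w))$. The box probabilities converge under both the joint law and the product law. Therefore

$$
\|\bar L_k\|_2\to\|\bar L\|_2,\qquad\mathbb E[\bar L_k\log\bar L_k]\to\mathbb E[\bar L\log\bar L]\le J_\infty(1).
$$

By (7),

$$
\limsup_k\|L_k-\bar L_k\|_2^2=\limsup_k\bigl(\|L_k\|_2^2-\|\bar L_k\|_2^2\bigr)\le\varepsilon^2.
$$

Lemma A.1 gives $\limsup_kJ_k(1)\le J_\infty(1)+2\varepsilon$. This proves (5).

For the asymptotic formula, note that the $\ell$th logarithm in (5) equals $\log N-2\kappa\ell+O(1)$ when $2\kappa\ell\le\log N$. Otherwise it is $O(Ne^{-2\kappa\ell})$. Thus

$$
J_\infty(N)=\frac12\int_0^{\frac{\log N}{2\kappa}}\frac{x^{p-1}}{(p-1)!}(\log N-2\kappa x)\,dx+O(\log^pN)=\frac{\log^{p+1}N}{2(p+1)!\,(2\kappa)^p}+O(\log^pN).
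$$

**Part (b).** Put $K=\min(k,N)$. Let $n$ be the largest integer with $\max(9,\rho^{-2})^n\le\sqrt K$. Then $D\asymp\log^pK$ for large $K$.

The estimator $\hat S_\alpha=\rho^{-|\alpha|}N^{-1}\sum_iS_\alpha(\widetilde W_i)$ satisfies

$$
\mathbb E\bigl(\hat S_\alpha-S_\alpha(U)\bigr)^2=\frac{\rho^{-2|\alpha|}-1}N\le K^{-1/2}.
$$

We use the following consequence of [24, Theorem 1]. Let $\zeta_1,\dots,\zeta_k$ be i.i.d. centered vectors in $\mathbb R^D$ with identity covariance. Then $k^{-1/2}\sum_j\zeta_j$ can be coupled with a standard Gaussian vector so that the mean squared distance is at most $C\sqrt D\,\mathbb E|\zeta_1|^4/k$, where $C$ is universal.

Here $\mathbb E|\zeta_1|^4\le D^29^n$. We can therefore generate a standard Gaussian vector $g$ from $U$ and independent randomness, such that

$$
\mathbb E|g-\hat S|^2\le C'D^{5/2}K^{-1/2}.
$$

Data processing and the Gaussian rate-distortion bound give

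$$
J_k(N)\ge I(g;\hat S)\ge\frac D2\log\frac{D}{\mathbb E|g-\hat S|^2}\ge\frac D2\Bigl(\frac12\log K-O(\log D)\Bigr).
$$

This is at least $c\log^{p+1}K$ for large $K$. ∎

## Appendix D. Proof of Theorem 4.3

Let $G$ permute the units of each hidden layer, and take $T=\mathbf Z$. The density of $P_{\mathbf Z|w}$ with respect to $P_{\mathbf Z}$ is

$$
\lambda(w,\mathbf z)=\frac{P(y^m|x^m,w)}{P(y^m|x^m)} .
$$

It is $G$-invariant in $w$. Since $P(y^m|x^m,w)\le1$,

$$
\|\lambda\|_2^2=\mathbb E_{X^m}\sum_{y^m}\frac{\mathbb E_W\,P(y^m|X^m,W)^2}{P(y^m|X^m)}\le|\mathcal Y|^m .
$$

We have $L(u,\mathbf z)=\mathbb E[\lambda(W,\mathbf z)|U=u]$, and this operation multiplies the Hermite coefficients of degree $\ell$ by $\rho^\ell$. So we may take $B=|\mathcal Y|^{m/2}$, and $\delta_n\le\rho^nB\le\varepsilon/4$.

A multi-index of degree at most $n$ involves at most $n$ parameters. Each parameter is attached to at most one unit of any given hidden layer. Every orbit of degree at most $n$ therefore has a representative that uses only the first $n$ units of each hidden layer. That subnetwork has at most

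$$
(H+1)(n+q+1)(n+|\mathcal Y|)\le A-1
$$

parameters, so $M\le A^n$.

Apply Lemma A.2 with $s=(h_O)_{\deg O\le n}$ and $D=M$. Since $\log B\le n\kappa$,

$$
\frac{I_N}N\le\frac\varepsilon2+\frac{A^n(7n+2n\log A+2n\kappa+2\log N)+3}N .
$$

Because $1/\varepsilon\le e^{n\kappa}$, the last term is at most $\varepsilon/2$ for $N\ge A^{C_\sigma n}$. ∎

## Appendix E. Proof of Theorem 4.4

Rescale so that $\sigma=1$, and let $\widetilde P_u$ be the law of the shuffled units of $u+\xi$. The main step is a stability bound whose constant does not depend on the number of units.

**Lemma E.1.** *There is $r=r(p)>0$ with the following property. Let $u$ and $v$ each consist of $k$ units in $[-r/2,r/2]^p$, and put*

$$
\Delta=\sum_{\alpha\in\mathbb N^p}\Bigl|\sum_j(u_j/r)^\alpha-\sum_j(v_j/r)^\alpha\Bigr| .
$$

*If $\Delta\le1$, then $\|\widetilde P_u-\widetilde P_v\|_1\le\Delta$.*

*Proof.* For $z\in\mathbb C^p$, let $\varphi_z(w)=(2\pi)^{-p/2}\exp(-\frac12\sum_i(w_i-z_i)^2)$. Define

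$$
Q=\frac1k\sum_j\varphi_{u_j},\qquad\psi_z=\varphi_z/Q-1 .
$$

Put $a(w)=r\|w\|_1+pr^2/2$. On the polydisc $|z_i|\le r$, we have $Q\ge\varphi_0e^{-a}$ and $|\varphi_z-Q|\le2\varphi_0(e^a-1)$. Hence

$$
\|\psi_z\|_{L^2(Q)}^2\le4\int\varphi_0\,e^a(e^a-1)^2 .
$$

The right side tends to zero with $r$. Choose $r=r(p)$ so that $\|\psi_z\|\le\eta:=1/8$ on the polydisc.

*Power sums.* Let $\pi_i(v)=\sum_j\psi_{v_j}^{\otimes i}$. The map $z\mapsto\psi_z^{\otimes i}$ is holomorphic and bounded by $\eta^i$. By Cauchy's estimates, its Taylor coefficients in $z/r$ have norm at most $\eta^i$. Thus

$$
\pi_1(u)=0,\qquad\|\pi_i(u)\|,\|\pi_i(v)\|\le k\eta^i,\qquad\|\pi_i(u)-\pi_i(v)\|\le\eta^i\Delta. \tag{8}
$$

*Orthogonal expansion.* Let $\odot$ be the symmetrized tensor product. It is associative and commutative, and $\|x\odot y\|\le\|x\|\|y\|$. Put

$$
e_s(v)=\sum_{j_1<\dots<j_s}\psi_{v_{j_1}}\odot\cdots\odot\psi_{v_{j_s}} .
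$$

Expanding the product of the unit densities and averaging over permutations gives

$$
\frac{\widetilde P_v(w)}{Q^{\otimes k}(w)}=\sum_{E\subseteq[k]}\binom k{|E|}^{-1}e_{|E|}(v)(w_E).
$$

Each $\psi_{v_j}$ has mean zero under $Q$, so terms with different $E$ are orthogonal. Bounding the $L^1$ norm by the $L^2$ norm, we get

$$
\|\widetilde P_u-\widetilde P_v\|_1\le\sum_{s=1}^k\binom ks^{-1/2}\|e_s(u)-e_s(v)\|. \tag{9}
$$

*Bounding one term.* Fix $1\le s\le k$. Let $y=\frac12\sqrt{s/k}$ and $t=y/\eta$. Work in the commutative Banach algebra of series $\sum_ix_i$ of symmetric tensors, with norm $\sum_it^i\|x_i\|$. In this algebra,

$$
\sum_ie_i(v)=\prod_j(1+\psi_{v_j})=\exp\Lambda(v),\qquad\Lambda(v)=\sum_{i\ge1}\frac{(-1)^{i-1}}i\pi_i(v).
$$

By (8) and $y\le\frac12$, both $\Lambda(u)$ and $\Lambda(v)$ have norm at most $y\Delta+ky^2\le\frac12+\frac s4$. Their difference has norm at most $\Delta$. Therefore

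$$
t^s\|e_s(u)-e_s(v)\|\le\Delta\,e^{1/2+s/4}.
$$

Since $\binom ks\ge(k/s)^s$, the $s$th term of (9) is at most $\Delta\,e^{1/2}(2\eta e^{1/4})^s$. These terms sum to at most $\Delta$. ∎

**Part (a).** Cover $[-\beta,\beta]^p$ by $O_{p,\beta}(1)$ disjoint cubes of side $r$. In each cube, record the sums $\sum_j(u_j/r)^\alpha$ for $|\alpha|\le n$. The sums run over the units in that cube, use coordinates centered at the cube, and are rounded down to multiples of $2^{-n}$. The case $\alpha=0$ records the number of units exactly.

Call this record the signature of $u$. The logarithm of the number of signatures is $O_{p,\beta}(n^p(n+\log k))$.

Suppose that $u$ and $v$ have the same signature. Since $\sum_\alpha2^{-|\alpha|/2}\le4^p$, in each cube

$$
\Delta\le\sum_{|\alpha|\le n}2^{-n}+2k\sum_{|\alpha|>n}2^{-|\alpha|}\le3k\,4^p\,2^{-n/2}.
$$

The full shuffled list is obtained by merging the independent shuffled lists of the cubes and shuffling again. So, once the last bound is at most one, Lemma E.1 gives

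$$
\|\widetilde P_u-\widetilde P_v\|_1\le C_{p,\beta}\,k\,2^{-n/2}.
$$

To pass to relative entropy, let $\lambda=\log(\widetilde P_u/\widetilde P_v)$ and $\tau=\beta\sqrt{kp}$. Comparing the two mixtures term by term gives $|\lambda(w)|\le2\tau(|w|+\tau)$. Hence $\int(\widetilde P_u+\widetilde P_v)\lambda^2\le C_{p,\beta}k^2$. By Cauchy–Schwarz,

$$
D_{\rm KL}(\widetilde P_u\|\widetilde P_v)\le\int(\widetilde P_u-\widetilde P_v)\lambda\le C_{p,\beta}\,k^{3/2}2^{-n/4}.
$$

This is at most $1/N$ for some $n=O_{p,\beta}(\log(2kN))$.

Let $\Pi$ be uniform on one representative of each signature. Keeping only the representative of $u$ in the mixture shows that

$$
D_{\rm KL}\Bigl(\widetilde P_u^{\otimes N}\,\Big\|\,\int\widetilde P_v^{\otimes N}\,\Pi(dv)\Bigr)\le\log|\operatorname{supp}\Pi|+1\le C_{p,\beta}\log^{p+1}(2kN).
$$

Data processing gives (6). The bound on $I_N$ follows because mutual information is at most the average divergence from any fixed reference law.

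**Part (b).** Let $n=\lfloor c\log k/\log\log k\rfloor$, and take the grid $\{0,\beta/n,\dots,\beta\}^p$. At each grid point but one, place a random number of units. These numbers are independent and uniform over the multiples of $\lceil k^{3/4}\rceil$ in $[0,k/(n+1)^p]$. Place the remaining units at the last grid point, and list all units in a fixed order. Then $U$ is uniform on a finite set, and $H(U)=\Omega(n^p\log k)$.

The tensor-product Lagrange polynomial of a grid point has degree $n$ in each variable, and its coefficients have absolute sum $e^{O(n)}$. Replace each monomial $z^\alpha$ in it by the monic Hermite polynomial $\mathrm{He}_\alpha(w)$. For $z$ in the grid,

$$
\mathbb E\,\mathrm{He}_\alpha(z+\xi)=z^\alpha,\qquad \mathbb E\,\mathrm{He}_\alpha(z+\xi)^2\le e^{O(n\log n)}.
$$

Summing the resulting polynomial over the units of $\widetilde W_1$ gives an unbiased estimate of the number of units at that grid point. Its variance is $ke^{O(n\log n)}$, which is at most $k^{5/4}$ when $c$ is small.

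By Chebyshev's inequality, rounding these estimates recovers $U$ except with probability $O(n^pk^{-1/4})$. Fano's inequality then gives $I(U;\widetilde W_1)=\Omega(n^p\log k)$. ∎

## Appendix F. Proofs for Section 5

In both regression examples, an infinite sample determines the continuous function $f_W$. Hence $I_N\uparrow I(U;f_{W_1},\dots,f_{W_N})$ as $m\to\infty$.

**Proof of Proposition 5.1.** It suffices to show that, on a set of full Lebesgue measure, $f_w$ determines the units up to order. We have

$$
2\,\partial_1f_w(x)=\sum_ja_jv_{j1}+\sum_ja_jv_{j1}\tanh\frac{\langle v_j,x\rangle+b_j}2 .
$$

Sussmann's theorem [25] concerns one-hidden-layer tanh networks with nonzero output weights, nonzero input weight vectors, and no two affine forms equal up to sign. It states that two such networks computing the same function differ only by a permutation and sign changes of units.

So $f_w$ determines, up to order, each $a_j$ and each $(v_j,b_j)$ up to sign. It also determines $\sum_ja_jv_{j1}$. Changing the signs on a nonempty set $E$ alters this sum by $-2\sum_{j\in E}a_jv_{j1}$, which is nonzero almost everywhere. Hence the signs are determined too. ∎

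**Proof of Proposition 5.2(a).** Let $X$ be uniform on $\{\pm1\}^q$, and put $\tilde X=(X,1)/\sqrt{q+1}$ and $\theta=\rho^{r+1}$. Let $Y$ be the sign of

$$
F=k^{-1/2}\sum_j\rho a_j\,h_r\bigl(\rho\langle(v_j,b_j),\tilde X\rangle\bigr).
$$

Index the new task by $0$. Given the inputs, $(F_0,\dots,F_N)$ converges as $k\to\infty$ to a Gaussian vector with unit variances and off-diagonal covariances $\theta^2\langle\tilde X_i,\tilde X_l\rangle^r$. The same sum at $X_0$, with $U$ in place of $\rho W$, is in the limit jointly Gaussian with $F_0$, with correlation $\theta$.

The signs of these last two variables agree with limiting probability $\frac12+\frac1\pi\arcsin\theta$. Pinsker's inequality gives

$$
\liminf_kI(U;\mathbf Z)\ge2\theta^2/\pi^2>\theta^2/5 .
$$

The data take finitely many values, so $I(\mathbf Z;\mathbf Z_{1:N})$ converges. Its limit is at most the conditional information between $F_0$ and $F_{1:N}$ in the Gaussian limit.

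The limiting covariance matrix dominates $(1-\theta^2)I$. The variance $\omega$ of $F_0$ explained by $F_{1:N}$ therefore satisfies

$$
\omega\le\theta^2,\qquad\omega\le\frac{\theta^4}{1-\theta^2}\sum_{i=1}^N\langle\tilde X_0,\tilde X_i\rangle^{2r}.
$$

Also $\mathbb E\langle\tilde X_0,\tilde X_1\rangle^{2r}\le(2r-1)!!\,(q+1)^{-r}\le(r/q)^r$. For $N\le(q/r)^r$ and $\theta^2\le1/20$, we obtain

$$
\lim_kI(\mathbf Z;\mathbf Z_{1:N})\le\mathbb E\Bigl[-\tfrac12\log(1-\omega)\Bigr]\le\frac{\theta^4}{2(1-\theta^2)^2}\le\frac{\theta^2}{36}.
$$

The claim follows from $R_N=I(U;\mathbf Z)-I(\mathbf Z;\mathbf Z_{1:N})$. ∎

**Proof of Proposition 5.2(b).** Fefferman's theorem [26] states that, on a set of weights of full Lebesgue measure, a layered tanh network is determined by its function up to permutations and sign changes of hidden units. So $f_W$ leaves at most $(2^kk!)^2$ possibilities for $W$.

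Since $I(U;W_{1:N})=\frac d2\log(1+N/\sigma^2)$, it follows that

$$
\lim_{m\to\infty}(I_{N+1}-I_N)\ge\frac d2\log\Bigl(1+\frac1{N+\sigma^2}\Bigr)-2(N+1)\log(2^kk!).
$$

As $d\ge k^2$, the right side is $\Omega(k^2)$. ∎
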